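\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Oracle-Efficient Self-Directed Classification}
\author{Claude}
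\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-directed learner receives $n$ unlabeled points and predicts their labels one at a time, in an order that it chooses adaptively. Diakonikolas, Kontonis, Tzamos, and Zarifis used the geometry of halfspaces to label $99\%$ of any dataset in $\R^d$ efficiently with $\widetilde O(d^2)$ mistakes. We show that efficient self-directed learning needs no geometry, and we find the optimal mistake bound under each of the two standard batch oracles.

Given an empirical risk minimization oracle for any class of VC dimension $d$, our learner makes $O(n\log n)$ oracle calls and labels a $(1-\eps)$-fraction of any dataset with $O(d\log(1/\eps))$ expected mistakes. This is optimal even among computationally unbounded learners. If $\OPT$ labels are corrupted, the bound becomes $(1+\beta)\OPT+O(d\log(1/\eps)/\beta)$.

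Given only a consistency oracle, we determine the tradeoff between mistakes and oracle calls. With polynomially many calls, labeling $99\%$ of the data takes $\Theta(d^{3/2})$ mistakes in the worst case. In particular, we obtain a polynomial-time learner for halfspaces on arbitrary data that makes $O(d^{3/2})$ mistakes.
\end{abstract}

\section{Introduction}

In the mistake-bound model \cite{Lit88}, a learner predicts the labels of a sequence of examples and pays for each wrong prediction. The order of the sequence matters a great deal. A threshold on $n$ points of the line costs $\Theta(\log n)$ mistakes when the order is adversarial or random, and one mistake when the points arrive from left to right. Self-directed learning \cite{GS94} hands the choice of order to the learner. It is a natural setting in which to examine the principle of curriculum learning \cite{BLCW09}, that easy examples should come first.

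\begin{definition}[Self-Directed Learning \cite{GS94}]
Let $\cC$ be a class of $\{\pm1\}$-valued functions on a set $X$ of $n$ points, and let $f:X\to\{\pm1\}$ be a fixed, unknown labeling. The learner is given $X$. In each of $n$ rounds it selects a point $x$ that it has not selected before, predicts its label, and then observes $f(x)$. We write $M_\eps$ for the number of wrong predictions in the first $\lceil(1-\eps)n\rceil$ rounds. Unless we say otherwise, $f\in\cC$.
\end{definition}

\begin{remark}[Perfect and Strong Learners]
In the terminology of \cite{DKTZ23}, a bound on $M_0$ gives a \textbf{perfect} learner, and a bound on $M_\eps$ for every $\eps>0$ gives a \textbf{strong} learner. No function of the VC dimension bounds $M_0$ \cite{BEK95}, so we study strong learners. Our algorithms do not take $\eps$ as input, and their guarantees hold for every $\eps$.
\end{remark}

\paragraph{Self-Directed Learning of Halfspaces}
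Diakonikolas, Kontonis, Tzamos, and Zarifis \cite{DKTZ23} proved that the choice of order helps in high dimensions. For halfspaces in $\R^d$, a random order can force $\Omega(d\log n)$ mistakes on the first $1\%$ of the data. Their polynomial-time learner labels a $(1-\eps)$-fraction of any dataset with $\widetilde O(d^2\log(1/\eps))$ mistakes. It applies a Forster transform and predicts the points of largest margin first. Both steps are specific to linear classifiers, and the bound exceeds the trivial lower bound by a factor of about $d$.

\paragraph{Learning from Batch Oracles}
A general class has no notion of margin. What one usually has is a training procedure, which is modeled by one of two oracles. Each takes a multiset $T$ of labeled points.
\begin{itemize}[itemsep=0pt]
\item An \emph{empirical risk minimization (ERM) oracle} returns $\opt(T)$, the least number of errors that a concept of $\cC$ makes on $T$.
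\item A \emph{consistency oracle} reports whether $\opt(T)=0$. For halfspaces this is a linear program.
\end{itemize}
This leads to the following question.
\begin{center}
\emph{Can a training procedure alone tell us which examples to predict first,\\ and how few mistakes can the resulting learner make?}
\end{center}
We answer it for both oracles, with matching upper and lower bounds.

\subsection{Our Results and Techniques}

Our first result is that an ERM oracle suffices for the best possible mistake bound, on arbitrary data and for every class.

\begin{informal}[Optimal Learner from ERM]\label{inf:erm}
For every class of VC dimension $d$ and every dataset, there is a self-directed learner that makes $O(n\log n)$ ERM calls in expectation and has $\E[M_\eps]=O(d\log(1/\eps))$.
\end{informal}

When $n\ge d/\eps$, no learner does better, even for halfspaces and with unlimited computation (Proposition~\ref{prop:info}). Our learner also tolerates arbitrary label noise, and pays only $1+\beta$ mistakes per corrupted label for any fixed $\beta>0$.

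The ordering rule is simple. Give random labels to $O(d)$ random points of the pool, add them to the examples seen so far, and retrain. Call a point \emph{easy} if, for most such perturbations, all optimal concepts agree on it. A leave-one-out argument shows that most points are easy, whatever labels have been observed. On an easy point, the probability of a mistake is nearly equal to the increase in the expected training error. The total increase is bounded by the extent to which the class overfits $O(d)$ random labels, and this does not depend on $n$.

ERM over halfspaces is NP-hard, so for linear classification we turn to the consistency oracle.

\begin{informal}[Polynomial-Time Learner for Halfspaces]\label{inf:half}
There is a polynomial-time self-directed learner for halfspaces that labels $99\%$ of any dataset in $\R^d$ with $O(d^{3/2})$ expected mistakes. The same holds for every class of VC dimension $d$ with a polynomial-time consistency test.
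\end{informal}

Here the learner measures how many randomly labeled points can be added to its past mistakes before they become inconsistent. The exponent $3/2$ comes from a tradeoff between mistakes and oracle calls, and this tradeoff is tight. Define
\begin{equation}\label{eq:mstar}
M^*(Q)=d\cdot\min\Big\{\log\frac nd,\ \Big(1+\frac d{\log Q}\Big)\log\frac1\eps\Big\}.
\end{equation}

\begin{informal}[The Power of a Consistency Oracle]\label{inf:trade}
For $Q\ge n\ge2d$, the optimal worst-case value of $\E[M_\eps]$ with $\poly(Q)$ calls to a consistency oracle is $\Theta(M^*(Q))$. In particular, $\Omega(d^{3/2})$ mistakes can be necessary with $\poly(n)$ calls.
\end{informal}

Thus the ability to fit \emph{noisy} labels saves a factor of $\sqrt d$ in mistakes, even when the true labels have no noise. No such gap exists in realizable PAC learning, where consistent hypotheses already give the optimal sample complexity \cite{Han16}.

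We do not settle whether $O(d)$ mistakes are achievable for halfspaces in polynomial time for every $n$. We achieve this when $n\ge2^{\Omega(d)}$, and our lower bound shows that a full solution cannot rely on consistency tests and the VC dimension alone. Also, our halfspace learner solves linear programs, so its running time depends on the bit length of the data. The learner of \cite{DKTZ23} is built on a strongly polynomial Forster transform.

\subsection{Related Work}

Self-directed learning was developed in \cite{GS94,BEK95}, and Devulapalli and Hanneke \cite{DH24} characterized the mistake bound of perfect learners. The work closest to ours is \cite{DKTZ23}. We take from it the notion of a strong learner and the boosting scheme that labels part of the pool, removes it, and repeats. An efficient perfect learner for halfspaces with $O(d\log n)$ mistakes appears in \cite{KMT24}.

Strong learning is closely tied to prediction with abstention under adversarial injections. Goel, Hanneke, Moran, and Shetty \cite{GHMS23} obtained error $O(d^2\log T)$ over $T$ rounds when the clean distribution is known. Following Hanneke \cite{Han12}, they track the probability that random points are shattered. Blanchard, Edelman, Goel, Narayanan, and Yu \cite{BEGNY26} recently proved tight tradeoffs between mistakes and abstentions in this model; see \cite{Mon26} for an agnostic variant. A learner that withstands injections and abstains on little of the pool can be run as a self-directed learner. For this reason we claim no priority for mistake bounds independent of $n$ when computation is unrestricted. Our subject is what can be achieved efficiently. The shattering probabilities of \cite{GHMS23} can be exponentially small in $d$, and Section~\ref{sec:lower} shows that with a consistency oracle this kind of obstacle is unavoidable. The potential of Section~\ref{sec:cons} is a relative of theirs.

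Adding randomly labeled points to an ERM instance is a known device in online learning \cite{KK05,CS11,RSS12,HHSY22}. In those works the regret is polynomial in the number of rounds. We use the perturbation to choose the order, which lets us keep only $O(d)$ random labels and removes the dependence on $n$. Measuring uncertainty by the disagreement of random hypotheses goes back to query by committee \cite{SOS92}. Daskalakis and Golowich \cite{DG24} used discounted random walks to PAC learn from a yes/no consistency oracle. Tradeoffs between mistakes and oracle calls when the learner does not control the order are studied in \cite{AHR25,Wu26}.

Notation and the three standard facts that we use are collected in Appendix~\ref{app:prelim}.

\section{Self-Directed Learning with an ERM Oracle}\label{sec:erm}

The formal version of Informal Theorem~\ref{inf:erm} allows arbitrary labels.

\begin{theorem}[Optimal Learner from ERM]\label{thm:erm}
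Let $\cC$ have VC dimension at most $d$ and let $\beta\in(0,1]$. Let $f:X\to\{\pm1\}$ be arbitrary, and put $\OPT=\min_{c\in\cC}|\{x\in X:c(x)\ne f(x)\}|$. Algorithm~1 makes $O(\beta^{-1}n\log(2n))$ ERM calls and runs in time $\poly(n,d,1/\beta)$, both in expectation. For every $\eps\in(0,1/2]$ it satisfies
\[
\E[M_\eps]\le(1+\beta)\,\OPT+O\Big(\frac d\beta\log\frac1\eps\Big).
\]
\end{theorem}

If $\eps$ and a bound $K\ge\OPT$ are known, tuning $\beta$ gives $\OPT+O(\sqrt{Kd\log(1/\eps)}+d\log(1/\eps))$.

\subsection{Roadmap of the Proof of Theorem~\ref{thm:erm}}

The learner works in phases, and each phase labels half of the remaining points. Let $U$ be the set of points that are unpredicted when a phase starts. This set stays fixed during the phase. Let $S$ be the set of labeled examples observed so far in the phase.

\paragraph{Voting with Random Labels}
Put $\kappa=\beta/32$ and $m=\lceil C_0^2d/\kappa^2\rceil$, where $C_0$ is the constant of Fact~\ref{fact:vc}. Let $Z_j$ denote $j$ independent uniform elements of $U\times\{\pm1\}$. Every concept errs on such an element with probability $1/2$, so Fact~\ref{fact:vc} gives
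\begin{equation}\label{eq:overfit}
\E[\opt(Z_j)]\ge(1/2-\kappa)\,j\qquad\text{for all }j\ge m.
\end{equation}
A \emph{vote} on $x$ draws a fresh $Z_m$ and computes $\opt(S+Z_m+(x,y))$ for both labels $y$. It returns the label with the smaller value, or a \emph{tie} if the values are equal. Let $q_S(x)$ be the probability of a tie. The easy points are those with small $q_S(x)$.

\paragraph{The Potential}
We track the expected training error after the perturbation, and its increments:
\[
\Psi(S)=\E[\opt(S+Z_m)],\qquad \Delta_S(x,y)=\Psi(S+(x,y))-\Psi(S).
\]
Lemma~\ref{lem:vote} identifies $\Delta_S(x,f(x))$ with the probability of a wrong vote. Lemma~\ref{lem:easy} shows that ties are rare on average over $U$, so easy points are available throughout the phase. Lemma~\ref{lem:range} bounds the total growth of $\Psi$.

\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Input:} $X$, $d$, $\beta$, and an ERM oracle. Let $R=\lceil C\beta^{-1}\log(2n)\rceil$ for a large constant $C$.

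While unpredicted points remain, run the following phase.
\begin{enumerate}[itemsep=0pt]
\item Let $U$ be the set of unpredicted points, and let $S\gets\emptyset$.
\item Repeat $\lceil|U|/2\rceil$ times:
\begin{enumerate}[itemsep=0pt]
\item Draw a uniformly random unpredicted point $x$ and take $R$ votes on it. Accept $x$ if at most $3\beta R/8$ of them are ties. Otherwise repeat this step.
\item Take $R$ fresh votes on $x$. Predict the first that is not a tie, or $+1$ if all are ties.
\item Observe $f(x)$ and add $(x,f(x))$ to $S$.
\end{enumerate}
\end{enumerate}}}

\smallskip
{\small Algorithm 1: \emph{Self-Directed Learning with an ERM Oracle.}}
\end{center}

\subsection{Proof of Theorem~\ref{thm:erm}}

\begin{lemma}[Votes and Increments]\label{lem:vote}
A vote on $x$ returns $-y$ with probability exactly $\Delta_S(x,y)$. Hence $q_S(x)=1-\Delta_S(x,+1)-\Delta_S(x,-1)$.
\end{lemma}
\begin{proof}
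Fix $T=S+Z_m$. Error counts are integers, so $\opt(T+(x,y))-\opt(T)$ equals $0$ if some minimizer for $T$ labels $x$ with $y$, and equals $1$ otherwise. It equals $0$ for at least one label. The vote therefore returns $-y$ exactly when this difference equals $1$. Take the expectation over $Z_m$.
\end{proof}

The next lemma is the main step. It assumes nothing about $S$, so it applies although the learner has chosen $S$ adaptively and its labels may be corrupted.

\begin{lemma}[Most Points Are Easy]\label{lem:easy}
For every labeled multiset $S$ we have $\E_{x\sim U}[q_S(x)]\le2\kappa$.
\end{lemma}
\begin{proof}
Let $Z=Z_{m+1}$, and let $Z^{-i}$ be $Z$ without its $i$-th element. Let $c$ be a minimizer for $S+Z$. Using $c$ as a candidate for $S+Z^{-i}$ gives
\[
\opt(S+Z^{-i})\le\opt(S+Z)-\mathbf 1\{c\text{ errs on the $i$-th element of }Z\}.
\]
Average over $i$ and take expectations. Each $Z^{-i}$ is distributed as $Z_m$, and $\err_Z(c)\ge\opt(Z)$. By \eqref{eq:overfit},
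\[
\E[\opt(S+Z)]-\Psi(S)\ge\frac{\E[\opt(Z)]}{m+1}\ge\frac12-\kappa.
\]
The left side is the mean of $\Delta_S(x,y)$ over uniform $(x,y)\in U\times\{\pm1\}$. By Lemma~\ref{lem:vote}, it equals $(1-\E_{x\sim U}[q_S(x)])/2$.
\end{proof}

\begin{lemma}[Range of the Potential]\label{lem:range}
For every $S$ and every $c\in\cC$ we have $\Psi(S)-\Psi(\emptyset)\le\err_S(c)+\kappa m$.
\end{lemma}
\begin{proof}
Using $c$ as a candidate gives $\Psi(S)\le\err_S(c)+m/2$. By \eqref{eq:overfit}, $\Psi(\emptyset)\ge m/2-\kappa m$.
\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:erm}}

Fix a round and condition on the past. By Lemma~\ref{lem:easy} and Markov's inequality, at most $|U|/4$ points of $U$ have $q_S(x)>8\kappa=\beta/4$. More than $|U|/2$ points of $U$ are unpredicted, so at least half of the unpredicted points have $q_S(x)\le\beta/4$.

For $C$ large enough, Chernoff bounds show that Step 2(a) accepts a point with $q_S(x)\le\beta/4$ with probability at least $1/2$, and a point with $q_S(x)>\beta/2$ with probability at most $1/(8n)$. We also have $2^{-R}\le1/(2n)$. The attempts of Step 2(a) are independent and identically distributed, and each succeeds with probability at least $1/4$. So the round makes at most $10R$ oracle calls in expectation, and the accepted point has $q_S(x)>\beta/2$ with probability at most $1/(2n)$.

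Suppose that the accepted point has $q_S(x)\le\beta/2$. By Lemma~\ref{lem:vote}, Step 2(b) errs with probability at most
\[
\frac{\Delta_S(x,f(x))}{1-q_S(x)}+q_S(x)^R\le(1+\beta)\,\Delta_S(x,f(x))+\frac1{2n}.
\]
Since $\Delta_S\ge0$, the probability of a mistake in this round is at most $(1+\beta)\E[\Delta_S(x,f(x))]+1/n$.

Let $c^*$ attain $\OPT$. Within a phase the increments $\Delta_S(x,f(x))$ telescope. By Lemma~\ref{lem:range}, their sum is at most $\kappa m$ plus the number of errors of $c^*$ on the points predicted in that phase. Different phases predict disjoint sets of points, and the first $k=\lceil\log_2(1/\eps)\rceil$ phases leave at most $\eps n$ points unpredicted. Therefore
\[
\E[M_\eps]\le(1+\beta)(\OPT+k\kappa m)+1.
\]
Since $\kappa m=O(d/\beta)$, the theorem follows.\qed

\section{Self-Directed Learning with a Consistency Oracle}\label{sec:cons}

From now on $f\in\cC$. In this section we prove Informal Theorem~\ref{inf:half} and the upper bound of Informal Theorem~\ref{inf:trade}.

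\begin{theorem}[Learner from Consistency Tests]\label{thm:cons}
Let $\cC$ have VC dimension at most $d$ and let $n,Q\ge2d$. There are two self-directed learners that access $\cC$ only through a consistency oracle, run in time $\poly(n,Q)$, and satisfy, respectively,
\[
\E[M_\eps]=O\Big(d\Big(1+\frac d{\log Q}\Big)\log\frac1\eps\Big)\ \text{ for every }\eps\in(0,1/2],
\qquad\text{and}\qquad \E[M_0]=O\Big(d\log\frac nd\Big).
\]
For any given $\eps$, the one with the smaller bound has $\E[M_\eps]=O(M^*(Q))$.
\end{theorem}

\begin{corollary}[Halfspaces]\label{cor:half}
Let $X\subseteq\mathbb Q^d$ have bit length $b$, let $f$ be a halfspace, and let $\eps\in(0,1/2]$. There is a self-directed learner that runs in time $\poly(n,d,b)$ and satisfies
\[
\E[M_\eps]=O\big(d^{3/2}\sqrt{\log(1/\eps)}+d\log(1/\eps)\big).
\]
If $n\ge2^{\Omega(d)}$, the bound improves to $O(d\log(1/\eps))$.
\end{corollary}

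\subsection{Roadmap of the Proof of Theorem~\ref{thm:cons}}

A consistency oracle says nothing useful about the perturbations of Section~\ref{sec:erm}, since they are almost never consistent. We instead add randomly labeled points one at a time and record how long consistency survives. With $U$ and $Z_j$ as before, put $m=20d$ and $\alpha=\min\{1/2,(\log Q)/d\}$, and define
\[
\rho_j(S)=\pr[\opt(S+Z_j)=0],\qquad\Phi(S)=\sum_{j=0}^{m-1}(1+\alpha)^j\rho_j(S).
\]
Adding examples to $S$ can only decrease $\Phi$. Adding one random example shifts the sequence $\rho_j$ by one place, so on average it divides $\Phi$ by at least $1+\alpha$. This yields a weak learner that labels an $\Omega(\alpha)$-fraction of $U$ with $O(d)$ mistakes. The cost of estimating $\Phi$ is $e^{O(\alpha d)}$, so $\alpha$ trades time against the number of phases. The second learner of the theorem simply uses a random order.

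\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Input:} $X$, $d$, $Q$, and a consistency oracle.

While unpredicted points remain, run the following phase.
\begin{enumerate}[itemsep=0pt]
\item Let $U$ be the set of unpredicted points, and let $S\gets\emptyset$.
\item Repeat $\lceil\alpha|U|/3\rceil$ times:
\begin{enumerate}[itemsep=0pt]
\item For each unpredicted $x$ and each $y\in\{\pm1\}$, use fresh samples to estimate $\Phi(S+(x,y))$ within $\alpha/12$, with failure probability at most $1/(2n^3)$.
\item Choose the pair $(x,y)$ with the smallest estimate, and predict $-y$ on $x$.
\item If the prediction is wrong, add $(x,y)$ to $S$.
\end{enumerate}
\end{enumerate}}}

\smallskip
{\small Algorithm 2: \emph{Self-Directed Learning with a Consistency Oracle.}}
\end{center}

\subsection{Proof of Theorem~\ref{thm:cons}}

The set $S$ in Algorithm~2 is labeled by $f$, so it is always consistent.

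\begin{lemma}[Range and Estimation]\label{lem:est}
If $S$ is consistent, then $1\le\Phi(S)\le e^{22\alpha d}$. Each estimate in Step 2(a) takes $\poly(Q)\log n$ oracle calls.
\end{lemma}
\begin{proof}
The lower bound holds because $\rho_0(S)=1$. We have $1/\alpha\le e^{2\alpha d}$. Indeed, this reads $2\le e^d$ when $\alpha=1/2$, and otherwise $1/\alpha\le2d\le Q^2=e^{2\alpha d}$. Hence
\[
\sum_{j<m}(1+\alpha)^j\le e^{\alpha m}/\alpha\le e^{22\alpha d}\le Q^{22}.
\]
For any $T$, the random variable $\sum_{j<m}(1+\alpha)^j\mathbf 1\{\opt(T+Z_j)=0\}$ has mean $\Phi(T)$, lies in $[0,Q^{22}]$, and is computed with $m$ calls. Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}[Many Points Give Progress]\label{lem:progress}
If $S$ is consistent, then at least an $\alpha/3$-fraction of the points $x\in U$ satisfy
$\min_y\Phi(S+(x,y))\le(1-\alpha/3)\,\Phi(S)$.
\end{lemma}
\begin{proof}
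For uniform $(x,y)\in U\times\{\pm1\}$ we have $\E[\rho_j(S+(x,y))]=\rho_{j+1}(S)$. Therefore
\[
(1+\alpha)\E[\Phi(S+(x,y))]=\Phi(S)-1+(1+\alpha)^m\rho_m(S).
\]
By Fact~\ref{fact:sauer}, $\rho_m(S)\le2^{-m}(20e)^d$. The last term is thus at most $((3/4)^{20}\cdot20e)^d<1$. Let $g(x)=1-\min_y\Phi(S+(x,y))/\Phi(S)$, which lies in $[0,1]$. We have shown that $\E[g(x)]\ge\alpha/(1+\alpha)\ge2\alpha/3$. On the other hand, $\E[g(x)]\le\alpha/3+\pr[g(x)\ge\alpha/3]$.
\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:cons}}

Algorithm~2 computes at most $2n^2$ estimates, so it runs in time $\poly(n,Q)$ by Lemma~\ref{lem:est}. All the estimates are accurate except with probability $1/n$, and this exception adds at most $1$ to the expected number of mistakes. Assume that they are accurate.

Before each round of a phase, fewer than $\alpha|U|/3$ points of $U$ have been predicted. So some point given by Lemma~\ref{lem:progress} is unpredicted. Since $\Phi(S)\ge1$, the chosen pair satisfies
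\[
\Phi(S+(x,y))\le(1-\alpha/3)\Phi(S)+\alpha/6\le(1-\alpha/6)\Phi(S).
\]
Each mistake therefore multiplies $\Phi$ by at most $e^{-\alpha/6}$. By Lemma~\ref{lem:est}, a phase contains at most $132d$ mistakes. After $\lceil3\log(1/\eps)/\alpha\rceil$ phases, at most $\eps n$ points remain. This gives $\E[M_\eps]=O((d/\alpha)\log(1/\eps))$, which is the first bound.

For the second bound, note that $n$ oracle calls extend any consistent sample, one point at a time, to a concept of $\cC$ on $X$. So we can implement the learner of Fact~\ref{fact:pac}. Draw $x_1,\dots,x_n$ independently and uniformly from $X$. Whenever $x_t$ has not appeared before, predict it with the hypothesis trained on $x_1,\dots,x_{t-1}$. Then label all remaining points with the hypothesis trained on all $n$ draws. The expected number of mistakes is at most
\[
1+\sum_{t=1}^{n-1}\min\{1,O(d/t)\}+n\cdot O(d/n)=O(d\log(n/d)).
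\]
This proves the theorem.\qed

\begin{proof}[Proof of Corollary~\ref{cor:half}]
The claim is trivial if $n<2d$. Halfspaces have VC dimension $d$. A sample is consistent exactly when some $\mathbf w$ satisfies $\mathbf w\cdot x\ge0$ on its positive points and $\mathbf w\cdot x\le-1$ on its negative points, and this is a linear program. Apply Theorem~\ref{thm:cons} with $Q=n$. The last claim is immediate. For the first, use $\min\{A,B+C\}\le B+\sqrt{AC}$ with $A=d\log n$, $B=d\log(1/\eps)$, and $C=d^2\log(1/\eps)/\log n$.
\end{proof}

\section{A Matching Lower Bound for Consistency Oracles}\label{sec:lower}

Here the learner knows $X$, $d$, and $\eps$, and accesses $\cC$ only through the oracle. It may be randomized and use unlimited computation. The lower bound holds even for an oracle that returns a consistent concept, as a table of values on $X$, whenever one exists.

\begin{theorem}[Oracle Lower Bound]\label{thm:lower}
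Let $d\ge3$, $n\ge2d$, $Q\ge2$, and $\eps\in(0,1/2]$. For every learner that makes at most $Q$ oracle calls, there are a class of VC dimension at most $d$ on $n$ points, a consistency oracle for it, and a target in the class, such that $\E[M_\eps]=\Omega(M^*(Q))$.
\end{theorem}

Taking $n=\lceil de^{\sqrt d}\rceil$ and $Q=n^a$ with $a\ge1$ shows that labeling half of the data costs $\Omega(d^{3/2}/a)$ mistakes. Taking $n=d2^d$ shows that $O(d)$ mistakes require $2^{\Omega(d)}$ calls.

\subsection{Roadmap of the Proof of Theorem~\ref{thm:lower}}

The hard class has $L$ levels. Level $j$ hides a set $P_j$ of positive points, and these sets become rapidly rarer as $j$ grows. Each concept may also label about $d$ further points positive, which lets the oracle answer small queries without disclosing $P_j$. A larger query could force it to disclose $P_j$, but only if the query avoids a hidden set $B_j$ of \emph{blockers}, and this is exponentially unlikely. So the learner must discover $\Omega(d)$ positive points through its own predictions. Almost all of them lie in $P_j$, and they are of no use at the next level.

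\paragraph{Parameters}
Put $h=\lfloor(d-1)/2\rfloor$ and $\alpha=\log(10Q)/h$. If $\alpha>1/200$, or if $n/d$ is below a large constant, then $M^*(Q)=O(d\log\min\{1/\eps,n/d\})$ and Proposition~\ref{prop:info} proves the theorem. Otherwise let
\[
L=\Big\lfloor\min\Big\{\frac{\log(1/\eps)}{100\alpha},\ \log_{105}\frac n{400h}\Big\}\Big\rfloor,\qquad p_j=100^{-j}.
\]
Then $L\ge1$ and $hL=\Omega(M^*(Q))$. We will force $hL/4$ mistakes with probability at least $3/4$.

\paragraph{The Random Class}
Each point of $X=[n]$ independently passes through the levels $j=1,\dots,L$. On reaching level $j$, it joins $P_j$ with probability $p_j$, joins $B_j$ with probability $\alpha$, and otherwise continues. Points that pass all levels join a set $N$. We call the set that a point joins its \emph{type}. Write $P_{<j}=\bigcup_{i<j}P_i$, and define $B_{<j}$ likewise.

For $j\in[L+1]$, let $\cC_j$ consist of the concepts whose positive set is $P_{<j}\cup A$, where $|A|\le2h$ and $A\cap B_{<j}=\emptyset$. Let $\cC=\bigcup_j\cC_j$. The target $f\in\cC_{L+1}$ has positive set $P_{<L+1}$.

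A query that gives both labels to a point is always rejected. A query with disjoint positive and negative parts $T^+$ and $T^-$ is consistent with $\cC_j$ exactly when
\begin{equation}\label{eq:consistent}
T^-\cap P_{<j}=\emptyset,\qquad T^+\cap B_{<j}=\emptyset,\qquad|T^+\setminus P_{<j}|\le2h.
\end{equation}
The oracle finds the least such $j$ and returns the concept with positive set $P_{<j}\cup T^+$. If there is no such $j$, it rejects.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:vcdim}
The class $\cC$ has VC dimension at most $2h+1\le d$.
\end{lemma}
\begin{proof}
Take any $2h+2$ points. The sets $P_{<j}$ form a chain, so one of these points, say $x$, belongs to every $P_{<j}$ that contains any of them. Label $x$ negative and the others positive. The first condition of \eqref{eq:consistent} forces $P_{<j}$ to miss all the points, and then the third condition fails.
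\end{proof}

\paragraph{A Simulated Game}
We may assume that the learner makes at most $Q$ calls and completes its predictions, whatever answers it receives. Fix its random bits. We run it in a simulated game that has a \emph{stage} $j$, initially $1$. In stage $j$, the sets $P_i$ and $B_i$ with $i<j$ are \emph{exposed}, and all other points are \emph{hidden}. The simulated oracle follows the rule above, but uses only $\cC_1,\dots,\cC_j$.

A point is \emph{active} if it is hidden, has been predicted, and has a positive true label. After each prediction, we increase the stage for as long as exactly $h$ points are active. Thus fewer than $h$ points are active at every oracle call. The game ends when it reaches stage $L+1$, or after $\lceil(1-\eps)n\rceil$ predictions. A prediction is \emph{fresh} if its point is hidden when it is made.

The \emph{history} consists of the exposed sets and the revealed labels. It determines everything that has happened in the game, and the type assignments that produce a given history form a product set. Hence, given a history in stage $j$, the types of the hidden points are independent. An unpredicted hidden point has the law of a point that has reached level $j$. A predicted hidden point has this law conditioned on its label. The statement about unpredicted points remains true if we add the types of all predicted points to the history.

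\begin{lemma}[The Simulation Is Faithful]\label{lem:faithful}
With probability at least $0.9$, every answer in the simulated game equals the answer of the true oracle.
\end{lemma}
\begin{proof}
Suppose that the answers to a query in stage $j$ differ. Then \eqref{eq:consistent} fails for $j$ and holds for some $j'>j$. The first two conditions for $j'$ imply those for $j$, so the third one fails for $j$. It follows that $T^+$ contains more than $2h$ hidden points, and that none of them lies in $B_j$.

Now condition on the history at any query whose positive part contains more than $2h$ hidden points. More than $h$ of them are inactive, so each of these is unpredicted or known to be negative. Each lies in $B_j$ independently with probability at least $\alpha$. They all avoid $B_j$ with probability at most $e^{-\alpha h}=1/(10Q)$. Take a union bound over the queries.
\end{proof}

\begin{lemma}[All Levels Are Visited]\label{lem:visit}
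With probability at least $0.95$, the simulated game reaches stage $L+1$.
\end{lemma}
\begin{proof}
Let $\nu=\prod_{j\le L}(1-\alpha-p_j)$ be the probability of type $N$. We have $\nu\ge e^{-2\alpha L-2/99}\ge0.97\,\eps^{1/50}$. Since $\eps\le1/2$, this gives $\eps\le0.55\,\nu$. We also have $\nu\ge0.98^L$, so the choice of $L$ gives $n\nu^2p_L\ge400h$. By Chebyshev's inequality, $|N|\ge0.8\,\nu n$ except with probability $25/(\nu n)\le0.01$.

Suppose that $|N|\ge0.8\,\nu n$ and that the game ends before stage $L+1$. All predictions on $N$ are fresh, so there are at least $|N|-\eps n\ge\nu n/4$ fresh predictions. Fewer than $h$ of them are on $P_L$, because such points remain active.

Given the history and the types of the earlier predicted points, a fresh prediction is on $P_L$ with probability at least $\nu p_L$. The event just described therefore has probability at most $\pr[Y<h]$, where $Y$ is binomial with parameters $\lceil\nu n/4\rceil$ and $\nu p_L$. Since $\E[Y]\ge100h$, Chebyshev's inequality bounds this by $4/\E[Y]\le0.04$.
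\end{proof}

\begin{lemma}[Each Level Costs Mistakes]\label{lem:cost}
With probability at most $0.1$, the simulated game reaches stage $L+1$ with fewer than $hL/4$ mistakes.
\end{lemma}
\begin{proof}
Put $H=hL$. When stage $j$ ends, $h$ points are active. Let $K_j$ be the number of them outside $P_j$, and let $K_j=0$ if the game never leaves stage $j$ or never enters it. Given the history, each of these points lies outside $P_j$ with probability at most $\sum_{i>j}p_i/p_j\le1/99$. By Markov's inequality, $\sum_jK_j\le H/2$ except with probability $2/99$. If this holds and stage $L+1$ is reached, then at least $\sum_j(h-K_j)\ge H/2$ fresh predictions were made on positive points.

Suppose that, in addition, there are fewer than $H/4$ mistakes. Consider the fresh predictions whose value is $+1$. More than $H/4$ of them are correct and fewer than $H/4$ are wrong. So more than $H/4$ are correct among the first $H$ of them, or among all of them if there are fewer than $H$. Given the history, each is correct with probability at most $\sum_ip_i\le1/99$. By Markov's inequality this event has probability at most $4/99$. Finally, $2/99+4/99<0.1$.
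\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:lower}}

Run the true game and the simulated game with the same types and the same random bits. By Lemmas~\ref{lem:faithful}, \ref{lem:visit}, and~\ref{lem:cost}, with probability at least $3/4$ the games coincide until the simulated one ends, and at least $hL/4$ mistakes are made by then. Hence $\E[M_\eps]\ge3hL/16$, where the expectation is over the types and the random bits. Some fixed assignment of types attains this bound. By Lemma~\ref{lem:vcdim}, its class has VC dimension at most $d$.\qed

\appendix
\section*{Appendix}

\section{Preliminaries and Notation}\label{app:prelim}

We write $[n]=\{1,\dots,n\}$, and $x\sim U$ for a uniformly random element of $U$. Logarithms are natural unless a base is shown. The sum $S+T$ of labeled multisets is their union with multiplicities. We write $\err_T(c)$ for the number of $(x,y)\in T$ with $c(x)\ne y$, so that $\opt(T)=\min_{c\in\cC}\err_T(c)$. We call $T$ \emph{consistent} if $\opt(T)=0$. A halfspace is a function $x\mapsto\mathrm{sign}(\mathbf w\cdot x)$, where $\mathrm{sign}(0)=+1$. In the following facts, $\cC$ has VC dimension at most $d$, where $d\ge1$.

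\begin{fact}[Sauer--Shelah; see {\cite[Section 8.3]{Ver18}}]\label{fact:sauer}
On any $m\ge d$ points, $\cC$ realizes at most $(em/d)^d$ labelings.
\end{fact}

\begin{fact}[Uniform Convergence; see {\cite[Section 8.3]{Ver18}}]\label{fact:vc}
There is a universal constant $C_0$ such that, if $T$ consists of $m$ independent samples from a distribution on labeled points, then
$\E\big[\sup_{c\in\cC}|\err_T(c)/m-\pr[c(x)\ne y]|\big]\le C_0\sqrt{d/m}$.
\end{fact}

\begin{fact}[Optimal PAC Learning \cite{Han16}]\label{fact:pac}
There is a polynomial-time algorithm that takes $t$ independent samples labeled by a concept of $\cC$, obtains a consistent concept of $\cC$ for each of $\poly(t)$ subsamples, and returns their majority vote. For every $\delta\in(0,1)$, its error is $O((d+\log(1/\delta))/t)$ with probability at least $1-\delta$. In particular, its expected error is $O(d/t)$.
\end{fact}

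\section{Strong Learners Make $\Omega(d\log(1/\eps))$ Mistakes}

This appendix shows that the noiseless bound of Theorem~\ref{thm:erm} is optimal. The recursive construction is in the spirit of the one that Ben-David, Eiron, and Kushilevitz \cite{BEK95} used to separate perfect learning from the VC dimension.

\begin{proposition}\label{prop:info}
Let $d\ge3$, $n\ge2d$, and $\eps\in(0,1/2]$, and put $\mu=\min\{1/\eps,n/d\}$. There is a set of $n$ points in $\R^d$ on which every self-directed learner has $\E[M_\eps]=\Omega(d\log\mu)$ for some target halfspace.
\end{proposition}

\begin{proof}
Positive multiples of a point have the same label, and we call them \emph{copies}. Suppose first that $\mu\le25$. Take at most $2n/d$ copies of each standard basis vector, and label the basis vectors at random. The learner meets at least $d/4$ different basis vectors, so it makes at least $d/8$ mistakes in expectation. From now on let $\mu>25$ and $k=\lfloor\log_3\mu\rfloor$.

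\emph{A construction in $\R^3$.} Let $(u_i,v_i,s_i)$ equal $(0,0,1)$, $(1,0,-1/2)$, and $(0,1,-2)$ for $i=0,1,2$. These are the vertices of a triangle and the slopes of its medians. Define functions $u,v,s$ on ternary strings. They vanish on the empty string, and for a small constant $\tau>0$,
\[
u(ia)=u_i+\tau u(a),\qquad s(ia)=s_i+\tau s(a),\qquad v(ia)=v_i+\tau s_iu(a)+\tau^2v(a).
\]
For $\tau\le1/4$ all values are bounded by an absolute constant. Let
\[
G(a,b)=v(b)-v(a)-s(a)\big(u(b)-u(a)\big).
\]
Substitution gives $G(ia,ib)=\tau^2G(a,b)$ and $G(ia,jb)=G(i,j)+O(\tau)$. For each symbol $i$, the two values $G(i,j)$ with $j\ne i$ are $\pm1$ or $\pm1/2$, with opposite signs. So for small $\tau$, if $a,b\in\{0,1,2\}^k$ first differ at position $t$, then $G(a,b)$ has the sign of $G(a_t,b_t)$. Moreover, $G(a,b)=x_a\cdot\mathbf w_b$ for
\[
x_a=\big(1,\,-s(a),\,s(a)u(a)-v(a)\big),\qquad\mathbf w_b=\big(v(b),\,u(b),\,1\big).
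\]

\emph{The dataset.} Place the points $x_a$ in each of $D=\lfloor d/3\rfloor$ disjoint blocks of three coordinates. Take at least $n/(2D3^k)$ copies of each of these $D3^k$ base points, with $n$ points in total. The target is $(\mathbf w_{b^1},\dots,\mathbf w_{b^D})$, padded with zeros, where $b^1,\dots,b^D$ are independent uniform strings of length $k$.

\emph{The analysis.} After a prediction on a copy of $x_a$ in block $i$, disclose $b^i$ up to and including the first position where it differs from $a$, or all of $b^i$ if $a=b^i$. This determines the label. Let $\ell_i$ be the length of the longest disclosed prefix of $b^i$. The undisclosed symbols remain independent and uniform.

The value $\ell_i$ changes only when $\ell_i<k$ and $a$ extends the disclosed prefix. In such a round each label has probability at least $1/3$, and $\ell_i$ grows by at most $3/2$ in expectation. Hence $\E[M_\eps]\ge\frac29\E[\sum_i\ell_i]$, where the $\ell_i$ are taken after $\lceil(1-\eps)n\rceil$ rounds.

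At that time, if $\ell_i<k$, then no copy of the $3^{k-\ell_i}$ base points that extend the disclosed prefix has been predicted. At most a $2\eps$-fraction of the base points can have no predicted copy. Therefore
\[
\frac1D\sum_i3^{-\ell_i}\le2\eps+3^{-k}\le\frac5\mu.
\]
By convexity, $\sum_i\ell_i\ge D\log_3(\mu/5)=\Omega(d\log\mu)$. Averaging over the target completes the proof.
\end{proof}

\end{document}
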